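\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\reg}{\mathcal J}
\newcommand{\fid}{\mathcal H}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KR}{\mathrm{KR}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
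\numberwithin{equation}{section}

\title{Deconvolution of compactly supported sources is H\"older stable under polynomial distortions of any compactly supported blur}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deconvolution of a non-negative, compactly supported source when the parameters of the kernel are known up to an error $\eta$ and may vary arbitrarily between source points. For every probability kernel on the unit ball, subject to mixtures of polynomial distortions of degree $m$, exact data determine a source in the unit ball of $H^s$ up to an $L^2$ error $C\eta^{s/(s+m+1)}$. The constant does not depend on the kernel, and the exponent is optimal over this class of kernels. If the same errors are enclosed in an order interval, then no H\"older rate is possible for any smooth kernel in the class. For holomorphic families of kernels with exponential upper and local lower bounds on their Fourier transforms, we prove H\"older rates at almost every nominal parameter. A convex variational problem attains these rates without a source condition, for fidelity terms that control a power of the Kantorovich--Rubinstein norm. Noise contributes a separate logarithmic term.
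\end{abstract}

\tableofcontents

\section{Introduction}

Deblurring is the task of finding a non-negative source $u$ from the equation
\begin{equation}\label{eq:ip}
Au=\bar f,
\end{equation}
where $A$ spreads each point of the source according to a kernel $k$. In the simplest model $Au=k*u$. Two errors enter~\eqref{eq:ip}. We observe $f_\delta$ instead of $\bar f$, with $\fid(\bar f\mid f_\delta)\le\delta$ for some \emph{fidelity function} $\fid$, and the kernel is calibrated only to some accuracy $\eta$. If $k$ is smooth, the best reconstruction error over a Sobolev ball decays more slowly than any power of $\delta$. This paper asks whether the same must be true of $\eta$.

The classical theory treats the two errors alike. It measures $\eta$ in the operator norm, and the generalised discrepancy principle~\cite{GLY} adds $\eta\norm u$ to the noise level. Korolev and Yagola~\cite{KY} proposed the finer description $A^l\le A\le A^u$ by an order interval. Bungert, Burger, Korolev and Sch\"onlieb~\cite{BBKS} developed it into the convex problem
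\begin{equation}\label{eq:interval}
\min_{u,v}\ \frac1\alpha\fid(v\mid f_\delta)+\reg(u)\quad\text{s.t. } A^lu\le v\le A^uu,
\end{equation}
with a general fidelity $\fid$ and regulariser $\reg$. When the kernel $k_\theta$ depends on an unknown parameter, they suggest~\cite[Example~1.2]{BBKS} removing the parameter by means of the envelopes
\begin{equation}\label{eq:envelope}
k^l=\inf_\theta k_\theta,\qquad k^u=\sup_\theta k_\theta .
\end{equation}
Their Bregman distance estimates are linear in $\eta$ under the source condition that a subgradient of $\reg$ at the exact solution lies in the range of $A^*$. For smooth kernels this is a strong requirement; for a Gaussian it makes the subgradient real analytic. The motivation for~\eqref{eq:interval} is that a more precise error model should give better reconstructions, as was observed in~\cite{BKR}. Further refinement is delicate, since one additional linear constraint on $A$ can already destroy convexity~\cite{KL}.

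Uncertain kernels are also studied in statistics. If a supersmooth kernel is estimated non-parametrically, the optimal rates over Sobolev balls are logarithmic in the size of the calibration sample~\cite{Johannes}. The effect of a wrong kernel on deconvolution estimators is analysed in~\cite{Meister}, and an unknown constant scale is estimated in~\cite{BM} under explicit assumptions on $\hat k$. Stable recovery of isolated spikes with an operator from a known finite-dimensional space is proved in~\cite{DW}. For Gaussian and stable kernels, the formula for $\hat k$ shows that a scale error acts to first order as a polynomially growing Fourier multiplier. We know of no earlier H\"older estimate in $\eta$ that holds for arbitrary compactly supported kernels, whose Fourier transforms may decay almost exponentially and have zeros of high order.

\paragraph{Setup.}
Let $B_r\subset\R^d$ be the closed ball of radius $r$ about the origin and $B=B_1$. Sources are supported in $B$ and extended by zero. Let $U\subset\R^n$ be open and let $(k_\theta)_{\theta\in U}$ be a narrowly continuous family of finite non-negative measures on $\R^d$. We fix a \emph{nominal parameter} $\theta_0$ and put
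\[
\Theta_\eta=\{\theta\in\R^n:|\theta-\theta_0|_\infty\le\eta\},\qquad 0<\eta\le\eta_0,
\]
where $\Theta_{\eta_0}\subset U$. The true operator belongs to the set $\A_\eta$ of all operators
\begin{equation}\label{eq:class}
Au=\int_B\int_{\Theta_\eta}k_\theta(\cdot-x)\dd\nu_x(\theta)\dd u(x),
\end{equation}
where $(\nu_x)$ is a Borel family of probability measures on $\Theta_\eta$. The choice $\nu_x=\delta_{\theta(x)}$ gives a spatially varying blur with an arbitrary measurable parameter field. General $\nu_x$ allow mixtures, for instance over wavelengths or over the exposure time.

We write $\hat h(z)=\int e^{-iz\cdot x}\dd h(x)$, $\br\xi=1+|\xi|$ and $\norm h_{H^s}=\norm{\br\cdot^s\hat h}_{L^2}$. For $s>0$ let $\mathcal S_s=\{u\in L^2(B):u\ge0,\ \norm u_{H^s}\le1\}$. For a set $\A$ of operators define
\begin{equation}\label{eq:modulus}
\omega_s(\A)=\sup\{\norm{u-u'}_{L^2}:\ u,u'\in\mathcal S_s,\ Au=A'u'\text{ for some }A,A'\in\A\}.
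\end{equation}
The smallest worst-case error of any reconstruction from exact data lies between $\omega_s(\A)/2$ and $\omega_s(\A)$.

\paragraph{Main contribution.}
Let $k$ be \emph{any} probability measure on $B$, and let $k_\theta$ range over its polynomial distortions of degree $m\ge1$ (Example~\ref{ex:poly}). We prove that for $A,A'\in\A_\eta$ and non-negative $u,u'\in L^2(B)$,
\begin{equation}\label{eq:main}
Au=A'u'\quad\Longrightarrow\quad\norm{u-u'}_{H^{-m-1}}\le C(d,m)\,\eta\,\norm{u+u'}_{L^2}.
\end{equation}
Thus errors in the position, width, orientation and shear of the kernel are never amplified by more than two derivatives, however ill-posed the deconvolution is. Together with a matching construction this gives
\[
\sup_k\ \omega_s(\A_\eta)\asymp\eta^{s/(s+m+1)}\qquad(\eta\to0).
\]
In contrast, for every smooth $k$ on $B$ the envelopes~\eqref{eq:envelope} permit no H\"older rate, and for Gevrey kernels they permit at best a logarithmic one.

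We also treat arbitrary holomorphic dependence on $\theta$. Under exponential upper and local lower bounds for $\hat k_\theta$, a H\"older estimate holds at almost every $\theta_0$, and exceptional parameters do occur.

The upper bounds are attained by a convex problem which replaces the constraint in~\eqref{eq:interval} by the exact graph of $\A_\eta$. It needs no source condition and its regularisation parameter can be chosen independently of $\eta$. For fidelities that control a power of the Kantorovich--Rubinstein norm, noise adds a separate logarithmic term.

\paragraph{Structure of the paper.}
Section~\ref{sec:lift} introduces the convex problem. Section~\ref{sec:conv} derives stability and convergence rates from a condition on the kernel family and then verifies this condition. Lower bounds are proved in Section~\ref{sec:lower}. Two auxiliary lemmas are placed in the appendix.

\subsubsection*{Examples of kernel families}

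\begin{example}[Polynomial distortions]\label{ex:poly}
Let $k$ be a probability measure on $B$ and $m\ge1$. Define the push-forwards
\[
k_\theta=(\Phi_\theta)_\#k,\qquad \Phi_\theta(y)=y+\sum_{|\gamma|\le m}\theta_\gamma y^\gamma,\qquad\theta_\gamma\in\R^d,
\]
with $\theta_0=0$ and $\eta_0=1$. The case $m=1$ comprises all affine errors. In geometrical optics, $m=2$ and $m=3$ add coma and spherical aberration to a defocused pupil of arbitrary shape.
\end{example}

\begin{example}[Ray maps]\label{ex:ray}
Let $\nu$ be a probability measure on a compact metric space $Y$ and let $V\subset\C^n$ be an open set containing $U$. Let $\Phi\colon V\times Y\to\C^d$ be bounded, continuous, holomorphic in $\theta$ and real for $\theta\in U$. The kernels $k_\theta=\Phi(\theta,\cdot)_\#\nu$ describe spot diagrams of lens systems, or motion blur along a parametrised path.
\end{example}

\section{The Lifted Problem}\label{sec:lift}

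The map $(A,u)\mapsto Au$ is bilinear, but for $u\ge0$ it can be linearised without loss. For a signed measure $\mu\in\M(B\times\Theta_\eta)$, let $P\mu$ be its marginal on $B$ and let
\[
K\mu=\int k_\theta(\cdot-x)\dd\mu(x,\theta).
\]
This is the familiar relaxation by Young measures. A related lifting is used for regularisers in~\cite{BCHKS}.

\subsection{Exactness}

\begin{proposition}\label{prop:graph}
We have $\{(u,Au):u\in\M(B),\ u\ge0,\ A\in\A_\eta\}=\{(P\mu,K\mu):\mu\ge0\}$. In particular, this set is a convex cone.
\end{proposition}
\begin{proof}
Given $u$ and $A$, take $\dd\mu=\dd\nu_x(\theta)\dd u(x)$. By disintegration, every $\mu\ge0$ has this form with $u=P\mu$.
\end{proof}

We treat functions and measures together. Throughout, either $\X=L^2(B)$ and $q=2$, or $\X=\M(B)$ and $q=\infty$. The reconstruction is $u=P\mu$, where $\mu$ solves
\begin{equation}\label{eq:lifted}
\min_{\mu\ge0,\ P\mu\in\X}\ \frac1\alpha\fid(K\mu\mid f_\delta)+\reg(P\mu).
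\end{equation}

\subsection{Existence of a solution}

Let $\norm v_{\KR}$ be the supremum of $\int\varphi\dd v$ over all $1$-Lipschitz $\varphi$ with $|\varphi|\le1$.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item $\reg\colon\X\to[0,\infty]$ is convex and weakly-$*$ lower semicontinuous, with bounded sublevel sets.
\item $\fid(\cdot\mid f_\delta)$ takes values in $[0,\infty]$ and is convex and narrowly lower semicontinuous on finite non-negative measures. There are $\lambda\ge1$ and $C_0$, independent of $\delta$, such that
\begin{equation}\label{eq:coercive}
\norm{v-f_\delta}_{\KR}^\lambda\le C_0\,\fid(v\mid f_\delta)\quad\text{whenever }\fid(v\mid f_\delta)<1.
\end{equation}
\item $\bar f=Au^\dagger$ with $A\in\A_\eta$, $u^\dagger\ge0$ and $\reg(u^\dagger)<\infty$, and $\fid(\bar f\mid f_\delta)\le\delta$.
\end{itemize}
\end{assumption}

Inequality~\eqref{eq:coercive} holds for powers of $L^p$ norms on a bounded detector and of Wasserstein distances. On probability measures it holds for the Kullback--Leibler, $\chi^2$, squared Hellinger and total variation divergences. It passes to sums and infimal convolutions.

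\begin{theorem}
Under Assumption~\ref{ass}, problem~\eqref{eq:lifted} has a solution for every $\alpha>0$.
\end{theorem}
\begin{proof}
The infimum is finite by Proposition~\ref{prop:graph}. Along a minimising sequence, $P\mu_j$ is bounded in $\X$, so the masses of the $\mu_j$ are bounded. A subsequence converges weakly-$*$ to some $\mu\ge0$, and then $P\mu_j\to P\mu$ weakly-$*$ in $\X$. For bounded continuous $\varphi$, the function $(x,\theta)\mapsto\int\varphi(x+y)\dd k_\theta(y)$ is continuous. Hence $K\mu_j\to K\mu$ narrowly, and lower semicontinuity completes the proof.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

At a frequency $z$, the data see the source multiplied by $\hat k_\theta(z)$. The effect of noise depends on the size of this multiplier, whereas the effect of a parameter error depends on its \emph{relative} change. The relative change may be unbounded near the zeros of $\hat k_{\theta_0}$. However, a compactly supported source is stably determined by one frequency near each point of a fine lattice, and we are free to choose these frequencies.

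\subsection{A stability estimate}

Put $\norm h_{t,q}=\norm{\br\cdot^t\hat h}_{L^q(\R^d)}$, so that $\norm h_{t,2}=\norm h_{H^t}$ and $\norm h_{0,q}\le C\norm h_\X$. Given $\kappa>0$, let $\tau=\tau(d,-\kappa)\in(0,\frac12]$ be the mesh size from Lemma~\ref{lem:sampling}.

\begin{definition}\label{def:type}
Let $\kappa,\beta>0$. The family $(k_\theta)$ has \emph{type $(\kappa,\beta)$ at $\theta_0$} if there are $c_0\in(0,\eta_0]$, $L>0$ and, for each $\xi\in\tau\Z^d$, a point $z_\xi\in\C^d$ with $|z_\xi-\xi|\le\tau$ such that
\begin{enumerate}
\item[(i)] $\theta\mapsto\hat k_\theta(z_\xi)$ extends holomorphically to the polydisc $|\theta-\theta_0|_\infty<r_\xi:=c_0\br\xi^{-\kappa}$, where its modulus is at most $e\,|\hat k_{\theta_0}(z_\xi)|$;
\item[(ii)] $|\hat k_{\theta_0}(z_\xi)|\ge\exp(-L\br\xi^\beta)$.
\end{enumerate}
The points $z_\xi$ must be real unless all $k_\theta$, $\theta\in\Theta_{\eta_0}$, are supported in a common ball.
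\end{definition}

\begin{theorem}\label{thm:stab}
Let the family have type $(\kappa,\beta)$ at $\theta_0$ and let $s\ge0$. Let $\sigma\in\M(B\times\Theta_\eta)$ satisfy $w:=P|\sigma|\in\X$, and put $h=P\sigma$. Then for all $R\ge1$
\begin{equation}\label{eq:stab}
\norm h_{-\kappa,q}\le C_1\eta\norm w_\X+C_2\Big(R^{-\kappa-s}\norm h_{s,q}+R^{d+1}e^{LR^\beta}\norm{K\sigma}_{\KR}\Big).
\end{equation}
Here $C_1$ depends only on $d,n,\kappa,c_0$, and $C_2$ only on $d,\kappa,s$ and, if non-real points are used, the common supporting ball.
\end{theorem}
\begin{proof}
For $\gamma\in\mathbb N_0^n$ let $h_\gamma=P\big(\eta^{-|\gamma|}(\theta-\theta_0)^\gamma\sigma\big)$. Then $h_0=h$ and $|h_\gamma|\le w$, so $\norm{h_\gamma}_{0,q}\le C\norm w_\X$. We claim that for every $\xi\in\tau\Z^d$
\begin{equation}\label{eq:point}
|\hat h(z_\xi)|\le\frac{|\widehat{K\sigma}(z_\xi)|}{|\hat k_{\theta_0}(z_\xi)|}+\frac{2e\eta}{r_\xi}\sum_{\gamma\in\mathbb N_0^n}2^{-|\gamma|}|\hat h_\gamma(z_\xi)|.
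\end{equation}
If $\eta>r_\xi/2$, the term $\gamma=0$ alone gives this. Let $\eta\le r_\xi/2$. By (i) and Cauchy's estimates,
\[
\frac{\hat k_\theta(z_\xi)}{\hat k_{\theta_0}(z_\xi)}=1+\sum_{\gamma\ne0}a_\gamma\,r_\xi^{-|\gamma|}(\theta-\theta_0)^\gamma,\qquad|a_\gamma|\le e,
\]
with uniform convergence on $\Theta_\eta$. Integrating against $e^{-iz_\xi\cdot x}\dd\sigma(x,\theta)$ yields
\[
\frac{\widehat{K\sigma}(z_\xi)}{\hat k_{\theta_0}(z_\xi)}=\hat h(z_\xi)+\sum_{\gamma\ne0}a_\gamma(\eta/r_\xi)^{|\gamma|}\,\hat h_\gamma(z_\xi).
\]
Since $(\eta/r_\xi)^{|\gamma|}\le(2\eta/r_\xi)2^{-|\gamma|}$ for $\gamma\ne0$, we obtain~\eqref{eq:point}.

By Lemma~\ref{lem:sampling}, it suffices to bound the $\ell^q$ norm of the sequence $\br\xi^{-\kappa}\hat h(z_\xi)$. By the same lemma, the indices with $\br\xi>R$ contribute at most $CR^{-\kappa-s}\norm h_{s,q}$. For the other indices we use~\eqref{eq:point}. As $\br\xi^{-\kappa}/r_\xi=1/c_0$, the sum over $\gamma$ contributes at most
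\[
C\eta\sum_\gamma2^{-|\gamma|}\norm{h_\gamma}_{0,q}\le C\eta\norm w_\X .
\]
Testing $K\sigma$ with $e^{-iz_\xi\cdot x}$, multiplied by a fixed cut-off if $z_\xi$ is not real, gives $|\widehat{K\sigma}(z_\xi)|\le C\br\xi\norm{K\sigma}_{\KR}$. There are at most $CR^d$ indices with $\br\xi\le R$, so (ii) gives the last term of~\eqref{eq:stab}.
\end{proof}

\begin{corollary}\label{cor:exact}
Let the family have type $(\kappa,\beta)$ at $\theta_0$. If $u,u'\in\X$ are non-negative and $Au=A'u'$ with $A,A'\in\A_\eta$, then
\[
\norm{u-u'}_{-\kappa,q}\le C_1\eta\norm{u+u'}_\X .
\]
Moreover, $\omega_s(\A_\eta)\le C\eta^{s/(s+\kappa)}$ for every $s>0$, where $C$ depends only on $C_1,d,\kappa,s$.
\end{corollary}
\begin{proof}
Represent the two pairs by $\mu,\mu'\ge0$ as in Proposition~\ref{prop:graph}. Then $\sigma=\mu-\mu'$ satisfies $K\sigma=0$ and $P|\sigma|\le u+u'$. Use~\eqref{eq:stab} with $s=0$ and let $R\to\infty$. The second assertion follows from H\"older's inequality in the form
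\begin{equation}\label{eq:interp}
\norm h_{H^0}\le\norm h_{H^{-\kappa}}^{s/(s+\kappa)}\norm h_{H^s}^{\kappa/(s+\kappa)}.\qedhere
\end{equation}
\end{proof}

Neither $L$ nor $\beta$ enters this corollary.

\subsection{Convergence rates}

For $p\in\partial\reg(u^\dagger)$, the Bregman distance is $D^p_\reg(u,u^\dagger)=\reg(u)-\reg(u^\dagger)-\langle p,u-u^\dagger\rangle$.

\begin{theorem}\label{thm:rates}
Let Assumption~\ref{ass} hold and let the family have type $(\kappa,\beta)$ at $\theta_0$. Let $s\ge0$ be such that the sublevel sets of $\reg$ are bounded in $\norm\cdot_{s,q}$; the value $s=0$ always qualifies. Let $\mu$ solve~\eqref{eq:lifted} and $u=P\mu$. Suppose that one of the following holds:
\begin{itemize}
\item $\alpha=\delta^a$ for a fixed $a\in(0,1)$ (a-priori choice);
\item $\delta\le\fid(K\mu\mid f_\delta)\le a\delta$ for a fixed $a\ge1$ (discrepancy principle).
\end{itemize}
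Then the following estimates hold for all small $\delta>0$, with $C$ independent of $\delta$, $\eta$ and $A$.
\begin{enumerate}
\item[(a)] If $p\in\partial\reg(u^\dagger)$ is the restriction to $B$ of a function with $\br\cdot^\kappa\hat p\in L^{q'}$, where $1/q+1/q'=1$, then
\[
D^p_\reg(u,u^\dagger)\le C\big(\eta+|\log\delta|^{-(\kappa+s)/\beta}\big).
\]
\item[(b)] If $\X=L^2(B)$ and $s>0$, then
\[
\norm{u-u^\dagger}_{L^2}\le C\big(\eta^{s/(s+\kappa)}+|\log\delta|^{-s/\beta}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\mu^\dagger\ge0$ with $P\mu^\dagger=u^\dagger$ and $K\mu^\dagger=\bar f$. Minimality of $\mu$ gives
\[
\fid(K\mu\mid f_\delta)+\alpha\reg(u)\le\delta+\alpha\reg(u^\dagger).
\]
Put $b=\min(a,1-a)$ in the first case and $b=1$ in the second. In both cases
\[
\reg(u)\le\reg(u^\dagger)+\delta^b,\qquad\fid(K\mu\mid f_\delta)\le C\delta^b.
\]
Let $\sigma=\mu-\mu^\dagger$ and $h=u-u^\dagger$. Then $\norm{P|\sigma|}_\X\le\norm{u+u^\dagger}_\X\le C$ and $\norm h_{s,q}\le C$. Applying~\eqref{eq:coercive} to $K\mu$ and to $\bar f$ shows $\norm{K\sigma}_{\KR}\le C\delta^{b/\lambda}$. We use~\eqref{eq:stab} with $LR^\beta=\frac b{2\lambda}|\log\delta|$ and find
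\[
\norm h_{-\kappa,q}\le C\big(\eta+|\log\delta|^{-(\kappa+s)/\beta}\big).
\]
By Parseval's formula, $D^p_\reg(u,u^\dagger)\le\delta^b+\norm{\br\cdot^\kappa\hat p}_{L^{q'}}\norm h_{-\kappa,q}$, which proves (a). Part (b) follows from~\eqref{eq:interp}.
\end{proof}

\begin{example}[Total variation]
The hypothesis in (a) asks only for finite smoothness of a subgradient. Let $\reg(u)=|Du|(\R^d)$ on $\M(B)$ and $u^\dagger=\sum_{j=1}^Jc_j\mathbf 1_{E_j}$, where $c_j>0$ and the sets $E_j\subset B$ have smooth, pairwise disjoint boundaries. Take a vector field $Z\in C_c^\infty$ with $|Z|\le1$ which equals the outer normal on every $\partial E_j$. Then $p=\operatorname{div}Z\in\partial\reg(u^\dagger)$, so the hypothesis holds for every such image and every $\kappa$.
\end{example}

\subsection{Applications to different kernel families}

It remains to determine the type. For affine distortions $y\mapsto y+b+My$ of the standard Gaussian, the formula $\hat k_\theta(\xi)=\exp(-ib\cdot\xi-\frac12\xi^T(I+M)(I+M)^T\xi)$ gives type $(2,2)$ with $z_\xi=\xi$. In general no formula is available. We rely on the principle that the logarithmic derivative of a holomorphic function is controlled, at suitable points, by the logarithm of its growth. It is familiar from Nevanlinna and Wiman--Valiron theory~\cite{Hayman}. The use of complex frequencies to divide by $\hat k$ goes back to Ehrenpreis and Malgrange, see~\cite[Ch.~XVI]{Hormander}.

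\subsubsection{Polynomial distortions of an arbitrary kernel}

\begin{lemma}\label{lem:point}
Let $k$ be a probability measure on $B$, $\xi\in\R^d$, $0<\tau\le\frac12$ and $T=4\br\xi/\tau$. Let $z$ maximise $|\hat k|$ on $\{z\in\C^d:|z-\xi|\le\tau\}$. Then
\begin{align}
|\hat k(z)|&\ge\exp\big(-e\br\xi\log(\br\xi/\tau)\big),\label{eq:size}\\
\Big|\int y^\gamma e^{-iz\cdot y}\dd k(y)\Big|&\le(eT)^{|\gamma|}\,|\hat k(z)|\qquad\text{for all }\gamma\in\mathbb N_0^d.\label{eq:moments}
\end{align}
\end{lemma}
\begin{proof}
Let $M(r)$ be the maximum of $\log|\hat k|$ on the complex ball of radius $r$ about $\xi$. By Hadamard's three circles theorem on each complex line through $\xi$, $M$ is a convex function of $\log r$. Since $|\hat k(\zeta)|\le e^{|\operatorname{Im}\zeta|}$ and $\hat k(0)=1$, we have $M(r)\le r$ and $M(\br\xi)\ge0$. The slope of $M$ with respect to $\log r$ between $\br\xi$ and $e\br\xi$ is therefore at most $e\br\xi$. Convexity gives
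\[
M(r)-M(\tau)\le e\br\xi\log(r/\tau)\qquad(\tau\le r\le\br\xi).
\]
The choice $r=\br\xi$ proves~\eqref{eq:size}. For $r\ge\br\xi$, it follows from~\eqref{eq:size} and $M(r)\le r$ that
\[
M(r)-M(\tau)\le r+e\br\xi\log(r/\tau).
\]
Now $\log(r/\tau)\le(r-\tau)/\tau$, and $r\le(r-\tau)/\tau$ when $r\ge1$. Hence $M(r)-M(\tau)\le T(r-\tau)$ for all $r\ge\tau$, and so
\[
|\hat k(z+\zeta)|\le e^{T|\zeta|}|\hat k(z)|\qquad(\zeta\in\C^d).
\]
Apply Cauchy's estimate with radius $\gamma_j/T$ in each variable for which $\gamma_j>0$. Since $\gamma_j!\le\gamma_j^{\gamma_j}$, it gives $|\partial^\gamma\hat k(z)|\le(eT)^{|\gamma|}|\hat k(z)|$, which is~\eqref{eq:moments}.
\end{proof}

\begin{theorem}\label{thm:poly}
For every probability measure $k$ on $B$, the family of Example~\ref{ex:poly} has type $(m+1,\beta)$ at $\theta_0=0$ for every $\beta>1$, with $c_0=c_0(d,m)$ and $L=L(d,m,\beta)$. In particular, \eqref{eq:main} holds, and
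\[
\omega_s(\A_\eta)\le C(d,m,s)\,\eta^{s/(s+m+1)}.
\]
A value $\beta\in(0,1]$ is admissible as well if $\max_{|y-\xi|\le\tau}|\hat k(y)|\ge\exp(-L\br\xi^\beta)$ for some $L$ and all $\xi\in\R^d$.
\end{theorem}
\begin{proof}
The kernels $k_\theta$, $|\theta|_\infty\le1$, are supported in a ball depending only on $d$ and $m$. Let $z=z_\xi$ be the point from Lemma~\ref{lem:point}. Condition (ii) follows from~\eqref{eq:size}, or from the additional hypothesis and the maximality of $z$.

For an entire function $g(y)=\sum g_\gamma y^\gamma$ put $N(g)=\sum|g_\gamma|(eT)^{|\gamma|}$. This norm is submultiplicative, so $N(e^g)\le e^{N(g)}$. By~\eqref{eq:moments},
\[
\Big|\int g(y)e^{-iz\cdot y}\dd k(y)\Big|\le N(g)\,|\hat k(z)|.
\]
The function
\[
\hat k_\theta(z)=\int\exp\Big(-i\sum_{|\gamma|\le m}(z\cdot\theta_\gamma)\,y^\gamma\Big)e^{-iz\cdot y}\dd k(y)
\]
is entire in $\theta\in\C^n$. As $|z|\le\br\xi$, we conclude that
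\[
|\hat k_\theta(z)|\le\exp\big(n|\theta|_\infty\br\xi(eT)^m\big)|\hat k(z)|=\exp\big(n(4e/\tau)^m|\theta|_\infty\br\xi^{m+1}\big)|\hat k(z)|.
\]
Thus (i) holds with $\kappa=m+1$ and $c_0=n^{-1}(4e/\tau)^{-m}$. The remaining assertions follow from Corollary~\ref{cor:exact}.
\end{proof}

\subsubsection{Holomorphic families}

\begin{theorem}\label{thm:generic}
Let $V\subset\C^n$ be an open set containing $U$ and let $\beta>0$. Suppose that $\hat k_\theta(\xi)$ extends to a continuous function on $V\times\R^d$ which is holomorphic in $\theta$. Suppose also that for every $\tau>0$ there is $L$ such that, for all $\xi\in\R^d$,
\begin{align}
|\hat k_\theta(\xi)|&\le\exp(L\br\xi^\beta)&&(\theta\in V),\label{eq:up}\\
\max_{y\in\R^d,\ |y-\xi|\le\tau}|\hat k_\theta(y)|&\ge\exp(-L\br\xi^\beta)&&(\theta\in U).\label{eq:low}
\end{align}
Then, for every $\kappa>d+\beta$, the family has type $(\kappa,\beta)$ at almost every $\theta_0\in U$.
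\end{theorem}
\begin{proof}
After covering $U$ by countably many cubes and rescaling, we may assume that $V\supset\{|\theta|_\infty\le6\}$ and $U\supset[-6,6]^n$, and consider $\theta_0\in Q=[-1,1]^n$. For $\xi\in\tau\Z^d$ put $b_\xi=2^\beta L\br\xi^\beta$, $t_\xi=\frac12\br\xi^{-\kappa}$ and
\[
v_\xi(\theta)=\max\Big\{-b_\xi,\ \log\max_{y\in\R^d,\ |y-\xi|\le\tau}|\hat k_\theta(y)|\Big\}.
\]
This function is continuous and plurisubharmonic, and $|v_\xi|\le b_\xi$. By~\eqref{eq:low}, the truncation has no effect on $U$.

For $0\le j\le n$, let $v_\xi^j(\theta)$ be the maximum of $v_\xi(\theta+\zeta)$ over all $\zeta\in\C^j\times\{0\}$ with $|\zeta|_\infty\le t_\xi$. On $\{|\theta|_\infty<5\}$ these functions are again continuous, plurisubharmonic and bounded by $b_\xi$ in modulus. Apply Lemma~\ref{lem:sub} to $v_\xi^{j-1}$ in the $j$-th variable, integrate over the other variables and sum over $j$. The result is
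\[
\int_Q(v_\xi^n-v_\xi)\dd\theta\le Cb_\xi t_\xi\log(1/t_\xi).
\]
The integrands are non-negative, and the right-hand side is summable over $\tau\Z^d$ because $\kappa>d+\beta$. Hence, for almost every $\theta_0\in Q$, the inequality
\[
v_\xi(\theta)\le v_\xi(\theta_0)+1\quad\text{for }|\theta-\theta_0|_\infty\le c_0\br\xi^{-\kappa}
\]
holds with $c_0=\frac12$ for all but finitely many $\xi$. By continuity it holds for all $\xi$ once $c_0$ is decreased. Choosing for $z_\xi$ a maximiser of $|\hat k_{\theta_0}|$ on the real ball $|y-\xi|\le\tau$ gives (i) and (ii).
\end{proof}

For probability kernels with bounded support the lower bound is automatic.

\begin{corollary}\label{cor:ray}
If all $k_\theta$ are probability measures on a common ball $B_a$, then~\eqref{eq:low} holds for every $\beta>1$. In particular, for every family as in Example~\ref{ex:ray}, every $\kappa>d+1$ and almost every $\theta_0$, we have $\omega_s(\A_\eta)=O(\eta^{s/(s+\kappa)})$ for all $s>0$.
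\end{corollary}
\begin{proof}
We may assume $\tau\le1$. Write $\xi=|\xi|\zeta$ with $|\zeta|=1$ and put $g(t)=\hat k_\theta(t\zeta)$. Then $g(0)=1$ and $|g^{(N)}|\le a^N$ on $\R$. Interpolate $g$ at $t_j=|\xi|+j\tau/N$, $0\le j<N$, and evaluate at $0$:
\[
1\le\frac{(a\br\xi)^N}{N!}+N\Big(\frac{N\br\xi}\tau\Big)^{N-1}\max_j|g(t_j)|.
\]
For $N=\lceil2ea\br\xi\rceil$ the first term is at most $\frac12$. Hence $\max_j|g(t_j)|\ge\exp(-C\br\xi\log(2\br\xi))$, which gives~\eqref{eq:low}. In Example~\ref{ex:ray} we also have $|\hat k_\theta(\xi)|\le e^{C|\xi|}$ on $V$. Apply Theorem~\ref{thm:generic} with $1<\beta<\kappa-d$, and then Corollary~\ref{cor:exact}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we show that the exponent in Theorem~\ref{thm:poly} is optimal, that order intervals cannot attain it for smooth kernels, and that Theorem~\ref{thm:generic} does not extend to every parameter.

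Fix $s>0$ and a function $\psi\in C^\infty(\R^d)$ which is positive in the interior of $B$ and vanishes elsewhere. For a non-zero real $\chi\in C^\infty$ supported in $B_{1/4}$, put
\[
h_R(x)=R^{-s}\chi(x)\cos(Rx_1).
\]
Then $\norm{h_R}_{H^t}\asymp R^{t-s}$ as $R\to\infty$, for every $t\ge0$.

\begin{lemma}\label{lem:pair}
Let $\sigma\in\M(B\times\Theta_\eta)$ satisfy $K\sigma=0$, $P|\sigma|\le C\mathbf 1_{B_{3/4}}$ and $\norm{P\sigma}_{H^s}\le C$. Then $\omega_s(\A_\eta)\ge c\norm{P\sigma}_{L^2}$, where $c>0$ depends only on $C,d,s$.
\end{lemma}
\begin{proof}
Choose $C'$ with $C'\psi\ge C\mathbf 1_{B_{3/4}}$. The measures $\mu_\pm=\sigma_\pm+(C'\psi-P\sigma_-)\otimes\delta_{\theta_0}$ are non-negative and have the same image under $K$. Their marginals are $C'\psi+P\sigma$ and $C'\psi$. Normalise by a common factor and use Proposition~\ref{prop:graph}.
\end{proof}

\subsection{Optimality of the exponent}

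The construction uses kernels whose Fourier transform has a zero of order comparable to $R$ at the frequency $R$. It also uses the mixtures permitted in~\eqref{eq:class}.

\begin{theorem}\label{thm:sharp}
Consider Example~\ref{ex:poly} with any $d,m\ge1$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for every small $\eta$, some probability measure $k$ on $B$ satisfies $\omega_s(\A_\eta)\ge c\eta^{s/(s+m+1)}$.
\item[(b)] There is a single probability measure $k$ on $B$ for which $\omega_s(\A_\eta)=O(\eta^{s/(s+m+1)+\eps})$ fails for every $\eps>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We construct $\sigma$ as in Lemma~\ref{lem:pair} for $d=1$. For $d>1$, place the kernel on the first axis, distort only the first coordinate, and multiply $\sigma$ by a fixed smooth bump of small support in the other variables.

\emph{Step 1: measures with $K\sigma=0$.}
Identify $(x,t)\in\R\times\R^m$ with the polynomial
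\[
\Psi_{x,t}(y)=x+y+t_1y+\dots+t_my^m.
\]
A point source at $x$ with distortion parameters $t$ produces the data $(\Psi_{x,t})_\#k$. The shifts $S_r\colon\Psi\mapsto\Psi(\cdot+r)$ form a group of affine maps of $\R^{1+m}$ with determinant one. For $\rho\in C_c^\infty(\R^{1+m})$ and a compactly supported signed measure $\nu$ on $\R$, define
\[
\nu\star\rho=\int\rho\circ S_{-r}\dd\nu(r),\qquad
\langle K_\nu\rho,\varphi\rangle=\iiint\varphi(\Psi_{x,t}(y))\,\rho(x,t)\dd x\dd t\dd\nu(y).
\]
Thus $K_k=K$. A change of variables and integration by parts give
\[
K_{\nu_1}(\nu_2\star\rho)=K_{\nu_1*\nu_2}\rho,\qquad K_\nu\partial_x\rho=(K_\nu\rho)',\qquad K_\nu\partial_{t_m}\rho=(K_{y^m\nu}\rho)'.
\]
Consequently, whenever
\begin{equation}\label{eq:relation}
(y^mk)*\nu_1=k*\nu_2,
\end{equation}
the density
\begin{equation}\label{eq:sigma}
\sigma=\partial_{t_m}(\nu_1\star\rho)-\partial_x(\nu_2\star\rho)
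\end{equation}
satisfies $K\sigma=0$ and $P\sigma=-(P(\nu_2\star\rho))'$.

\emph{Step 2: the kernel.}
Let $0<\ell\le\frac1{16}$ and let $R$ be large in terms of $\ell,m,s$. All constants below depend only on $m$ and $s$. Put
\[
a=\frac\pi{2R},\qquad N=\lfloor\ell/a\rfloor,\qquad b_\pm=\tfrac12(\delta_a\pm\delta_{-a}).
\]
Let $g$ be any probability measure on $[-\frac1{16},\frac1{16}]$ with $|\hat g(R)|\ge\frac12$, and take $k=b_+^N*g$, where powers of $b_\pm$ are convolution powers.

Multiplication by $y$ is a derivation of the convolution algebra, and $yb_\pm=ab_\mp$. Hence, for $j\le m$,
\[
y^jb_+^N=\sum_{l=0}^jc_{jl}\,b_-^l*b_+^{N-l},\qquad c_{jl}\ge0,\qquad\sum_lc_{jl}=(Na)^j\le1,
\]
and $c_{mm}=a^mN!/(N-m)!\ge(\ell/2)^m$. By Leibniz' rule, \eqref{eq:relation} holds with
\[
\nu_1=b_+^m*g,\qquad\nu_2=\sum_{0\le l\le j\le m}\binom mjc_{jl}\;b_-^l*b_+^{m-l}*(y^{m-j}g).
\]
Both measures are supported in $[-\frac18,\frac18]$ and have total variation at most $2^m$. Since $\hat b_+(R)=0$ and $|\hat b_-(R)|=1$, only the term $l=j=m$ contributes to $\hat\nu_2(R)$, and
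\begin{equation}\label{eq:nu2}
|\hat\nu_2(R)|=c_{mm}|\hat g(R)|\ge c\ell^m.
\end{equation}

\emph{Step 3: estimates.}
Put $\eta=R^{-(s+m+1)}$ and $t=\eta\tilde t$. Fix a real function $E\in C_c^\infty(\R^{1+m})$ with integral one and sufficiently small support around the origin, and let
\[
\rho=\eta^{1-m}R^m\re\big(e^{iRx}E(x,\tilde t)\big).
\]
The $x$-component of $S_{-r}(x,t)$ is $x-r+\eta\sum_l\tilde t_l(-r)^l$. Therefore
\[
(e^{iRx}E)\circ S_{-r}=e^{iR(x-r)}E_r,\qquad E_r=\exp\Big(iR\eta\sum_{l=1}^m\tilde t_l(-r)^l\Big)\,E\circ S_{-r}.
\]
The action of $S_r$ on $\tilde t$ is linear and independent of $\eta$, and $R\eta\le1/R$. So for $|r|\le\frac18$, the function $E_r$ is supported in $\{|x|\le\frac14,\ |\tilde t|_\infty\le1\}$, each of its derivatives in $(r,x,\tilde t)$ is bounded independently of $R$, and $\iint E_r\dd x\dd\tilde t=1+O(1/R)$. We have
\[
\nu_j\star\rho=\eta^{1-m}R^m\re(e^{iRx}G_j),\qquad G_j=\int E_r\,e^{-iRr}\dd\nu_j(r)\qquad(j=1,2).
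\]
Since $e^{-iRr}b_+=-ib_-$, we get $e^{-iRr}\nu_1=(-i)^mb_-^m*(e^{-iRr}g)$. Thus $G_1$ is an average of $m$-th differences of $E_r$ in $r$ with step $2a$. It follows that $G_1=O(R^{-m})$ and $G_2=O(1)$, together with all derivatives in $(x,\tilde t)$.

The density~\eqref{eq:sigma} is supported in $\{|x|\le\frac14,\ |t|_\infty\le\eta\}$ and obeys
\[
|\sigma|\le C\eta^{1-m}R^m\big(\eta^{-1}R^{-m}+R\big)\le C\eta^{-m}.
\]
Hence $P|\sigma|\le C$. Moreover,
\[
P\sigma=-\eta R^m\big(\re(e^{iRx}\Gamma)\big)',\qquad\Gamma=\int G_2\dd\tilde t.
\]
The function $\Gamma$ and its derivatives are bounded, and $\int\Gamma\dd x=\hat\nu_2(R)+O(1/R)$. By~\eqref{eq:nu2}, $\norm\Gamma_{L^2}\ge c\ell^m$ for large $R$. Therefore
\[
\norm{P\sigma}_{H^s}\le C\eta R^{m+1+s}=C,\qquad\norm{P\sigma}_{L^2}\ge c\ell^m\eta R^{m+1}=c\ell^mR^{-s}.
\]
By Lemma~\ref{lem:pair}, there is a threshold $R(\ell)$, independent of $g$, such that for $R\ge R(\ell)$
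\begin{equation}\label{eq:block}
\omega_s(\A_\eta)\ge c\,\ell^m\eta^{s/(s+m+1)}.
\end{equation}
Taking $\ell=\frac1{16}$ and $g=\delta_0$ proves (a).

\emph{Step 4: a single kernel.}
Let $\ell_j=2^{-j-4}$ for $j\ge1$, and let $k_j$ be the measure $b_+^N$ associated with $(\ell_j,R_j)$. We choose $R_j\ge\max\{2,R(\ell_j)\}$ successively so that, for $j\ge2$,
\[
R_j\ge R_{j-1}^2,\qquad\prod_{i<j}|\hat k_i(R_j)|\ge\tfrac34.
\]
This is possible because the product is an almost periodic function with value $1$ at the origin. The convolution $k=k_1*k_2*\cdots$ is a probability measure on $[-\frac1{16},\frac1{16}]$. The measure $k_i$ is centred with variance at most $2\ell_i/R_i$. The convolution of all $k_i$ with $i>j$ thus has variance at most $1/(8R_j^2)$, and its Fourier transform at $R_j$ is at least $\frac34$.

Hence $k=k_j*g_j$ with $|\hat g_j(R_j)|\ge\frac9{16}$, and~\eqref{eq:block} holds with $\ell=\ell_j$ at $\eta_j=R_j^{-(s+m+1)}$. Since $R_j$ grows doubly exponentially, $\ell_j^m\eta_j^{-\eps}\to\infty$ for every $\eps>0$. This proves (b).
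\end{proof}

\subsection{Order intervals}

Let $k$ in Example~\ref{ex:poly} have a density in $C^\infty(\R^d)$. For small $\eta$, the $k_\theta$ with $\theta\in\Theta_\eta$ are smooth densities, and their envelopes~\eqref{eq:envelope} satisfy $\norm{k^u-k^l}_\infty=O(\eta)$. Let $A^l,A^u\colon L^2(B)\to L^\infty(\R^d)$ be the convolutions with $k^l,k^u$, and let $\mathcal I_\eta=\{A:A^l\le A\le A^u\}$.

\begin{theorem}\label{thm:interval}
Let $k\in C^\infty(\R^d)$ be a probability density supported in $B$. Let $\phi(\eta)=\eta^\eps$ with any $\eps>0$. If $|\hat k(\xi)|\le Ce^{-c|\xi|^\beta}$ for some $\beta\in(0,1)$, one may instead take $\phi(\eta)=|\log\eta|^{-s/\beta}$. There is $c'>0$ such that, for all small $\eta$:
\begin{enumerate}
\item[(a)] $\omega_s(\mathcal I_\eta)\ge c'\phi(\eta)$.
\item[(b)] There is $u^\dagger\in\mathcal S_s$ with the following property. Consider~\eqref{eq:interval} with the exact data $\bar f=k*u^\dagger$, the regulariser $\reg=\norm\cdot_{H^s}^2$, any $\alpha>0$ and any $\fid\ge0$ with $\fid(\bar f\mid\bar f)=0$. Then every solution satisfies $\norm{u-u^\dagger}_{L^2}\ge c'\phi(\eta)$.
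\end{enumerate}
\end{theorem}
\begin{proof}
The family contains all translates of $k$ by vectors of length at most $\eta$. Hence both $k^u-k$ and $k-k^l$ are non-negative and at least $\eta|\nabla k|-C\eta^2$.

The continuous function $|\nabla k|*\psi$ is positive on the compact set $D=\supp k+B_{1/4}$. Otherwise $k$ would be constant on an open unit ball that meets $\supp k$. The constant would be positive, so the ball would be the interior of $B$, contradicting the continuity of $k$. It follows that, for small $\eta$, both $(k^u-k)*\psi$ and $(k-k^l)*\psi$ are at least $c_1\eta$ on $D$, with $c_1>0$.

The function $k*h_R$ is supported in $D$ and
\[
\norm{k*h_R}_\infty\le C\int|\hat k(\xi)|\,|\hat\chi(\xi-Re_1)|\dd\xi,
\]
which decays faster than every power of $R$. Under the decay hypothesis on $\hat k$, choose a Gevrey function $\chi$ with the same type of decay; the integral is then at most $Ce^{-c_2R^\beta}$. Take $R=\eta^{-\eps/s}$ in the first case and a large multiple of $|\log\eta|^{1/\beta}$ in the second. For small $\eta$, we then have $R^{-s}\asymp\phi(\eta)$, $\norm{k*h_R}_\infty\le c_1\eta$ and $\psi+h_R\ge0$.

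Put $u_0=c_3\psi$ and $u^\dagger=c_3(\psi+h_R)$, with a fixed $c_3>0$ so small that both lie in $\mathcal S_s$. We have shown that
\begin{equation}\label{eq:feasible}
A^lu_0\le k*u^\dagger\le A^uu_0 .
\end{equation}
As in~\cite[Thm.~3.1]{KL}, there is a measurable function $0\le t\le1$ on $\R^d$ such that $A=(1-t)A^l+tA^u\in\mathcal I_\eta$ maps $u_0$ to $k*u^\dagger$. This proves (a).

By~\eqref{eq:feasible}, the pair $(u_0,\bar f)$ is feasible in~\eqref{eq:interval}. Every solution therefore satisfies $\norm u_{H^s}\le\norm{u_0}_{H^s}$. Since $(\psi,h_R)_{H^s}\to0$ and $\norm{h_R}_{H^s}\asymp1$, the difference $\norm{u^\dagger}_{H^s}-\norm{u_0}_{H^s}$ is bounded below by a positive constant for large $R$. Thus
\[
c\le\norm{u^\dagger}_{H^s}\big(\norm{u^\dagger}_{H^s}-\norm u_{H^s}\big)\le(u^\dagger-u,u^\dagger)_{H^s}\le\norm{u^\dagger-u}_{H^0}\norm{u^\dagger}_{H^{2s}}.
\]
As $\norm{u^\dagger}_{H^{2s}}\le CR^s$, part (b) follows.
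\end{proof}

\begin{remark}
Under the decay hypothesis, the data $k*u_0$ and $k*u^\dagger$ differ by at most $Ce^{-c_2R^\beta}$. So for such kernels and fidelities given by powers of $L^p$ norms, no method has a worst-case error of smaller order than $|\log\delta|^{-s/\beta}$, even with an exact operator. This matches Theorem~\ref{thm:rates}(b) whenever the local lower bound in Theorem~\ref{thm:poly} holds with the same $\beta$.
\end{remark}

\subsection{Exceptional parameters}

\begin{proposition}
Let $g$ be a smooth probability density supported in $B_{1/2}$, and let $k_\theta=(1-\theta^2)g+\theta^2\delta_0$ for $\theta\in(-1,1)$. This family satisfies the hypotheses of Theorem~\ref{thm:generic} for every $\beta>1$. At $\theta_0=0$, however, $\omega_s(\A_\eta)$ is not $O(\eta^\eps)$ for any $\eps>0$.
\end{proposition}
\begin{proof}
The bound~\eqref{eq:up} is clear on the unit disc, and~\eqref{eq:low} follows from Corollary~\ref{cor:ray}. Let $R=\eta^{-\eps/(2s)}$ and
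\[
\sigma=\eta^{-2}\big((k_\eta*h_R)\otimes\delta_0-(k_0*h_R)\otimes\delta_\eta\big).
\]
Then $K\sigma=0$, $P\sigma=h_R-g*h_R$ and $P|\sigma|\le|h_R|+2\eta^{-2}|g*h_R|$. The function $g*h_R$ and its derivatives decay faster than every power of $\eta$. Lemma~\ref{lem:pair} gives $\omega_s(\A_\eta)\ge c\eta^{\eps/2}$.
\end{proof}

Table~\ref{tab} collects the results for exact data.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Kernel & Error model & $\omega_s$\\ \hline\hline
any probability measure on $B$ & distortions of degree $m$ & $O(\eta^{s/(s+m+1)})$\\
Gaussian & affine distortions & $O(\eta^{s/(s+2)})$\\
as in Theorem~\ref{thm:generic}, a.e.\ $\theta_0$ & parameter errors & $O(\eta^{s/(s+\kappa)})$, $\kappa>d+\beta$\\ \hline
smooth density on $B$ & envelopes of distortions & not $O(\eta^\eps)$ for any $\eps>0$\\
the same, $|\hat k|\le Ce^{-c|\xi|^\beta}$ & envelopes of distortions & $\ge c|\log\eta|^{-s/\beta}$
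\end{tabular}
\caption{The $L^2$ error caused by operator uncertainty for sources in $\mathcal S_s$. The exponent in the first row is optimal over the class of kernels. Problem~\eqref{eq:lifted} attains the first three rates, up to the noise term of Theorem~\ref{thm:rates}(b).}
\label{tab}
\end{table}

\section{Conclusions}

For compactly supported sources, the sensitivity of deconvolution to parameter errors can be far smaller than its sensitivity to noise. Polynomial distortions of degree $m$ of a compactly supported probability kernel cost at most $m+1$ derivatives, and there are kernels for which no smaller number suffices. Holomorphic families satisfying~\eqref{eq:up} and~\eqref{eq:low} cost finitely many derivatives at almost every nominal parameter. For distortions of a smooth compactly supported kernel, passing to envelopes destroys every H\"older rate, while the lifted problem keeps both the rate and convexity.

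The analysis requires a nominal operator of convolution type and data on the whole support of the blurred image. It does not cover band-limited kernels. We have not determined whether the threshold $d+\beta$ in Theorem~\ref{thm:generic} is optimal, nor the best noise term for each individual kernel.

\begin{thebibliography}{99}
\bibitem{GLY} A.~V. Goncharskii, A.~S. Leonov and A.~G. Yagola. A generalized discrepancy principle. \emph{USSR Comput. Math. Math. Phys.} 13 (1973).
\bibitem{KY} Y. Korolev and A. Yagola. Making use of a partial order in solving inverse problems. \emph{Inverse Problems} 29 (2013).
\bibitem{BBKS} L. Bungert, M. Burger, Y. Korolev and C.-B. Sch\"onlieb. Variational regularisation for inverse problems with imperfect forward operators and general noise models. \emph{Inverse Problems} 36 (2020). arXiv:2005.14131.
\bibitem{BKR} M. Burger, Y. Korolev and J. Rasch. Convergence rates and structure of solutions of inverse problems with imperfect forward models. \emph{Inverse Problems} 35 (2019). arXiv:1806.10038.
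\bibitem{KL} Y. Korolev and J. Lellmann. Image reconstruction with imperfect forward models and applications in deblurring. \emph{SIAM J. Imaging Sci.} 11 (2018). arXiv:1708.01244.
\bibitem{Johannes} J. Johannes. Deconvolution with unknown error distribution. \emph{Ann. Statist.} 37 (2009). arXiv:0705.3482.
\bibitem{Meister} A. Meister. On the effect of misspecifying the error density in a deconvolution problem. \emph{Canad. J. Statist.} 32 (2004).
\bibitem{BM} C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11 (2005).
\bibitem{DW} V. Debarnot and P. Weiss. Blind inverse problems with isolated spikes. arXiv:2111.02093 (2021).
\bibitem{BCHKS} K. Bredies, M. Carioni, M. Holler, Y. Korolev and C.-B. Sch\"onlieb. A sparse optimization approach to infinite infimal convolution regularization. arXiv preprint (2023).
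\bibitem{Hayman} W.~K. Hayman. The local growth of power series: a survey of the Wiman--Valiron method. \emph{Canad. Math. Bull.} 17 (1974).
\bibitem{Hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators II}. Springer, 1983.
\bibitem{Triebel} H. Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.
\bibitem{Ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\end{thebibliography}

\appendix
\section{Sampling and subharmonic functions}

The first lemma is a weighted form of the Plancherel--P\'olya inequalities, cf.~\cite[Ch.~1]{Triebel}.

\begin{lemma}\label{lem:sampling}
Let $t\in\R$, $q\in\{2,\infty\}$ and $0<\tau\le\frac12$. For $\xi\in\tau\Z^d$ let $z_\xi\in\C^d$ satisfy $|z_\xi-\xi|\le\tau$. For $h\in\M(B)$ with $\norm h_{t,q}<\infty$, put
\[
S(h)=\tau^{d/q}\big\|\big(\br\xi^t\hat h(z_\xi)\big)_{\xi\in\tau\Z^d}\big\|_{\ell^q}.
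\]
Then $S(h)\le C\norm h_{t,q}$. There is $\tau(d,t)\in(0,\frac12]$ such that also $\norm h_{t,q}\le CS(h)$ if $\tau\le\tau(d,t)$. The constants depend only on $d$ and $t$.
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty$ equal $1$ near $B$. Then $\hat h(z)=(2\pi)^{-d}\int\hat h(\zeta)\hat\chi(z-\zeta)\dd\zeta$ for $z\in\C^d$. Both $\hat\chi$ and $\nabla\hat\chi$ decay rapidly on every set where the imaginary part is bounded. Hence, for $y\in\R^d$,
\[
G(y):=\sup_{z\in\C^d,\ |z-y|\le d}\big(|\hat h(z)|+|\nabla\hat h(z)|\big)\le C\int|\hat h(\zeta)|\,\br{y-\zeta}^{-|t|-d-1}\dd\zeta .
\]
Since $\br y^t\le\br\zeta^t\br{y-\zeta}^{|t|}$, Young's inequality gives $\norm{\br\cdot^tG}_{L^q}\le C\norm h_{t,q}$.

For $y$ in the cube $\xi+[-\frac\tau2,\frac\tau2)^d$ we have $\br y\asymp\br\xi$ and $|z_\xi-y|\le2d\tau\le d$. Therefore
\[
|\hat h(z_\xi)|\le G(y),\qquad|\hat h(y)|\le|\hat h(z_\xi)|+2d\tau\,G(y).
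\]
Taking weighted $L^q$ norms in $y$ gives $S(h)\le C\norm h_{t,q}$ and $\norm h_{t,q}\le CS(h)+C\tau\norm h_{t,q}$. For small $\tau$ the last term can be absorbed.
\end{proof}

The second lemma follows from the Riesz decomposition, see~\cite[Sec.~3.7]{Ransford}.

\begin{lemma}\label{lem:sub}
Let $v$ be continuous and subharmonic on $\{\zeta\in\C:|\zeta|<5\}$, with $|v|\le b$. Then, with an absolute constant $C$,
\[
\int_{-1}^1\Big(\max_{|\zeta|\le t}v(x+\zeta)-v(x)\Big)\dd x\le Cb\,t\log(1/t)\qquad(0<t\le\tfrac12).
\]
\end{lemma}
\begin{proof}
On the disc $|\zeta|<3$ write $v(\zeta)=H(\zeta)+\int\log|\zeta-a|\dd\varrho(a)$, where $H$ is harmonic and $\varrho\ge0$ is the Riesz measure of $v$ restricted to this disc. Jensen's formula on the disc of radius $4$ shows that the mass of $\varrho$ is at most $2b/\log(4/3)$. Hence the $L^1$ norm of $H$ on $|\zeta|<3$ is at most $Cb$, and $|\nabla H|\le Cb$ on $|\zeta|\le2$. For $x\in[-1,1]$ and $|\zeta|\le t$ we obtain
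\[
v(x+\zeta)-v(x)\le Cbt+\int\log\Big(1+\frac t{|x-a|}\Big)\dd\varrho(a).
\]
It remains to integrate in $x$ and to note that, for every $a\in\C$,
\[
\int_{-1}^1\log\Big(1+\frac t{|x-a|}\Big)\dd x\le2\int_0^1\log\Big(1+\frac tx\Big)\dd x\le Ct\log(1/t).\qedhere
\]
\end{proof}

\end{document}
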